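# Learning the Length Scale of a Semi-Supervised Prior from Labels: Critical Dimensions and a Sharp Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probit and Bayesian level set methods for graph-based semi-supervised learning have continuum formulations with a Gaussian prior of covariance $(\mathcal L+\tau^2I)^{-\alpha}$, and they share a zero noise limit. We ask whether the inverse length scale $\tau$ can be learned from the labels. From real-valued observations this is known to be possible exactly in dimensions $d\ge4$. We show that for noiseless labels, and for level set labels at any noise level, the critical dimension is five. In dimension four the priors are mutually singular, but the laws of their signs are equivalent. Probit noise restores the lost information: with $n$ data points and noise level $\gamma_n\le1$, consistent estimation in dimension four is possible if and only if $\gamma_n(\log n)^{3/2}\to\infty$. The impossibility results hold for all $\alpha>d/2$. The matching estimators are constructed for $\alpha>d/2+1$, on the event that the decision boundary crosses the labeled region.

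## 1. Introduction

### 1.1. Context

Bayesian methods for graph-based classification represent the labels as the sign of a latent Gaussian field $u$ [4]. Dunlop, Slepčev, Stuart and Thorpe [12] identified continuum versions of two such methods, probit and Bayesian level set. The prior is $N(0,(\mathcal L+\tau^2I)^{-\alpha})$, where the elliptic operator $\mathcal L$ is determined by the unlabeled data. For $\alpha>d$ they proved that the two posteriors have the same limit as the label noise vanishes. Their experiments show that the classification is sensitive to $\alpha$ and $\tau$, and they suggest learning these parameters hierarchically [12, §5.4]. Algorithms for doing so are developed in [9, 11]. We ask whether the labels contain the information that these algorithms seek.

For real-valued observations on a bounded domain the answer is known. Once the high-frequency amplitude of a Matérn field is fixed, different length scales give equivalent measures for $d\le3$ (Zhang [19]) and singular measures for $d\ge5$ (Anderes [1]). Dimension four is also singular. This was proved by Bolin and Kirchner [8] for fractional elliptic covariances on bounded domains and by Pillai [17] for stationary fields; see Stein [18, §6.7] for the periodic case.

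Equivalence is inherited by binary observations, so the case $d\le3$ is settled [19]. Singularity need not be inherited, because thresholding discards information. Inference from a single excursion set or level set has been studied on growing domains [5, 7], and fixed-domain prediction of thresholded fields is discussed in [6]. We know of no work that decides whether signs on a fixed domain determine the length scale when $d\ge4$.

### 1.2. Our Contribution

A cell of side $2^{-j}$ carries information of order $2^{-4j}$ about $\tau$. There are about $2^{dj}$ such cells, but only about $2^{(d-1)j}$ of them meet a smooth decision boundary. This count suggests the following results, which we prove.

- For $d=4$ the laws of $\operatorname{sign}(u)$ are equivalent for all $\tau$, although the laws of $u$ are singular. No algorithm, graph-based or otherwise, can learn $\tau$ from noiseless or level set labels. See Theorem 3.1(i).
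- For $d\ge5$ the decision boundary determines $\tau$. This includes $d=5$, where the count diverges only logarithmically. See Theorem 3.1(ii).
- For $d=4$ probit labels with any fixed positive noise determine $\tau$. The two methods of [12] thus behave in opposite ways when used hierarchically. See Corollary 3.2.
- For $d=4$ we find how slowly the probit noise must vanish for learning to remain possible. See Theorem 4.1.

The estimators in Theorems 3.1(ii) and 4.1 require $\alpha>d/2+1$. This covers the whole range $\alpha>d$ of the zero noise theorem in [12]. We do not prove these two positive results for $d/2<\alpha\le d/2+1$.

The impossibility proofs combine a finite range decomposition, as in Bauerschmidt [3], with a Girsanov shift applied only near the zero set. Paying entropy only where an exploration looks is an idea used in percolation by Dewan and Muirhead [10]. The main step for $d\ge5$ is a relative entropy bound which removes the bias caused by sampling a field on its own zero set. We also use quadratic variations in the manner of [15, 1], and an inverse inequality of the type in [16].

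### 1.3. Paper Structure

Section 2 defines the prior and the label models. Section 3 treats a fixed noise level, and section 4 treats vanishing noise in dimension four. Section 5 concludes. The proofs are collected in the Appendix, section 6.

## 2. The Prior and the Label Models

### 2.1. Gaussian Prior

**Assumptions.** The set $\Omega\subset\mathbb R^d$, $d\ge2$, is open, bounded and connected, with smooth boundary. The probability measure $\mu$ has a density $\rho$ which is smooth and strictly positive on $\overline\Omega$. The labeled region $\Omega'\subseteq\Omega$ is open and nonempty.

Let $\mathcal Lu=-\rho^{-1}\nabla\cdot(\rho^2\nabla u)$ with Neumann boundary conditions. Its eigenpairs $(\lambda_i,\varphi_i)$ in $L^2_\mu$ satisfy $\lambda_1=0$, $\varphi_1=1$ and $1+\lambda_i\asymp i^{2/d}$. For functions $f$, linear functionals $\ell$ and $s\ge0$, put

$$\|f\|_s^2=\sum_i(1+\lambda_i)^s\langle f,\varphi_i\rangle_\mu^2,\qquad \|\ell\|_{-s}^2=\sum_i(1+\lambda_i)^{-s}\ell(\varphi_i)^2 .$$

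The space $\mathcal H^s=\{f:\|f\|_s<\infty\}$ admits a bounded extension into $H^s(\mathbb R^d)$ [12, §2.4].

Fix $\alpha>d/2$, and for $\tau>0$ write

$$\kappa=\alpha-d/2,\qquad \mathcal C_\tau=(\mathcal L+\tau^2I)^{-\alpha},\qquad \nu_\tau=N(0,\mathcal C_\tau).$$

Draws from $\nu_\tau$ lie in $C^r(\overline\Omega)$ for every $r<\kappa$; see section 6.1.

### 2.2. Labels

Let $u\sim\nu_\tau$, $x_i\sim\mu$ and $\xi_i\sim N(0,1)$ be independent, and let $S$ be the sign function. The data consist of the points $x_i$ and, for each $x_i\in\Omega'$, a label given by one of the generative models of [12, §4.3].

- **Probit:** $y_i=S(u(x_i)+\gamma\xi_i)$.
- **Level set:** $y_i=S(u(x_i))+\gamma\xi_i$.

The two models coincide when $\gamma=0$. We regard $\rho$, $\alpha$ and $\gamma$ as known. Define

$$\mathcal N=\{u \text{ takes both signs on some connected component of }\Omega'\}.$$

This event has positive probability under every $\nu_\tau$. A restriction to it is needed, because with positive probability all noiseless labels are equal.

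We call $\tau$ **learnable** on an event if some measurable function of the infinite data sequence equals $\tau$ almost surely on that event, for every $\tau>0$.

## 3. Learning at a Fixed Noise Level

### 3.1. Critical Dimensions

**Theorem 3.1.** *Let $\alpha>d/2$.*

1. *(i) If $d\le4$, the laws of the function $S(u)$ under $\nu_\tau$, $\tau>0$, are mutually equivalent. For every $\gamma\ge0$ so are the laws of the level set data, and $\tau$ is not learnable on $\mathcal N$ from these data.*
2. *(ii) If $d\ge5$ and $\alpha>d/2+1$, then $\tau$ is learnable on $\mathcal N$ from level set data, for every $\gamma\ge0$.*
3. *(iii) For probit data with $\gamma>0$, the laws are mutually equivalent if $d\le3$, and $\tau$ is learnable on the whole sample space if $d\ge4$.*

Part (iii) is included for comparison. Probit labels determine $u$ on $\Omega'$, so this part is a version of the known results recalled in section 1.1.

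**Corollary 3.2.** *Draw $\tau$ from a hyperprior $\Pi$ on $(0,\infty)$. Almost surely, the posterior of $\tau$ given the first $n$ data points converges weakly as $n\to\infty$. In the learnable cases of Theorem 3.1 the limit on $\mathcal N$ is the Dirac mass at $\tau$. In the cases of equivalence the limit is equivalent to $\Pi$.*

**Remark 3.3.** Little is lost by treating $\alpha$ as known. Within the range $\alpha>d/2+1$, Lemma 6.3 recovers it from the decision boundary in every dimension.

### 3.2. Changing the Length Scale Without Changing the Labels

The impossibility results in dimension four all come from one coupling. It modifies a draw from $\nu_{\tau'}$, without altering its sign, so that it could have been drawn from $\nu_\tau$.

**Proposition 3.4.** *Let $d=4$, $\alpha>2$ and $0<\tau'\le2^{1/(2\alpha)}\tau$. There is $b>0$, and for each $\eta>0$ a constant $C_\eta$, with the following property. For all $\delta\ge0$ and $J\in\mathbb N$ there are random continuous functions $u'\sim\nu_{\tau'}$ and $\tilde u$, and an event $G$ of probability at least $1-\eta$, such that:*

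*(a) on $G$, $|\tilde u-u'|\le\frac12|u'|$ everywhere, and $|\tilde u-u'|\le2^{-bJ/2}|u'|$ wherever $|u'|<\delta$;*

*(b) for every Borel function $F:C(\overline\Omega)\to[0,1]$,*

$$\mathbb E[\mathbf 1_GF(\tilde u)]\le e^{C_\eta(1+\delta J)}\Big(\int F\,d\nu_\tau\Big)^{1/2}.$$

## 4. Small Noise Limit in Dimension Four

By Theorem 3.1, probit labels in dimension four determine $\tau$ for every $\gamma>0$ but not for $\gamma=0$. We now locate the transition. Two sequences of laws are *mutually contiguous* if a sequence of events has vanishing probability under one exactly when it does under the other.

**Theorem 4.1.** *Let $d=4$, and consider $n$ data points with probit labels at noise level $\gamma_n\in[0,1]$.*

*(i) Let $\alpha>2$ and suppose $\gamma_n(\log n)^{3/2}$ is bounded. Then the laws of the data for any two values of $\tau$ are mutually contiguous, even if the entire function $S(u)$ is added to the data.*

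*(ii) Let $\alpha>3$ and suppose $\gamma_n(\log n)^{3/2}\to\infty$. Then there are estimators $\hat\tau_n$ such that $\mathbb P_\tau(\{|\hat\tau_n-\tau|>\eta\}\cap\mathcal N)\to0$ for all $\tau,\eta>0$.*

*Thus, for $\alpha>3$, consistent estimation on $\mathcal N$ is possible if and only if $\gamma_n(\log n)^{3/2}\to\infty$.*

**Remark 4.2.** Probit noise acts before thresholding, as dither does in quantization [13]. It reveals $u$ to polynomial accuracy in a layer $|u|\lesssim\gamma_n\sqrt{\log n}$. Within this layer about $\log n$ dyadic scales are resolved, and each contributes information proportional to the width of the layer. The product of width and number of scales explains the exponent $3/2$.

## 5. Conclusions

Thresholding raises the critical dimension for learning the length scale from four to five. In dimension four, the common zero noise limit of probit and Bayesian level set conceals a difference between them: only probit labels identify the prior, and only while their noise is much larger than $(\log n)^{-3/2}$.

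Two questions remain. The first is whether Theorems 3.1(ii) and 4.1(ii) extend to $d/2<\alpha\le d/2+1$, where the field is not continuously differentiable. The second is which graph bandwidths allow a hierarchical posterior built from the graph Laplacian to match these positive results.

## References

1. E. Anderes, *On the consistent separation of scale and variance for Gaussian random fields*, Ann. Statist. 38 (2010).
2. J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.
3. R. Bauerschmidt, *A simple method for finite range decomposition of quadratic forms and Gaussian fields*, Probab. Theory Related Fields 157 (2013).
4. A. L. Bertozzi, X. Luo, A. M. Stuart and K. C. Zygalakis, *Uncertainty quantification in graph-based classification of high dimensional data*, SIAM/ASA J. Uncertain. Quantif. 6 (2018).
5. C. Berzin, *Estimation of local anisotropy based on level sets*, Electron. J. Probab. 26 (2021).
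6. M. Bevilacqua and H. Araya, *Kriging beyond Gaussianity: fixed-domain asymptotic optimality*, arXiv:2610.24115.
7. H. Biermé, E. Di Bernardino, C. Duval and A. Estrade, *Lipschitz–Killing curvatures of excursion sets for two-dimensional random fields*, Electron. J. Stat. 13 (2019).
8. D. Bolin and K. Kirchner, *Equivalence of measures and asymptotically optimal linear prediction for Gaussian random fields with fractional-order covariance operators*, Bernoulli 29 (2023).
9. V. Chen, M. M. Dunlop, O. Papaspiliopoulos and A. M. Stuart, *Dimension-robust MCMC in Bayesian inverse problems*, arXiv:1803.03344.
10. V. Dewan and S. Muirhead, *Upper bounds on the one-arm exponent for dependent percolation models*, Probab. Theory Related Fields 185 (2023).
11. M. M. Dunlop, M. A. Iglesias and A. M. Stuart, *Hierarchical Bayesian level set inversion*, Stat. Comput. 27 (2017).
12. M. M. Dunlop, D. Slepčev, A. M. Stuart and M. Thorpe, *Large data and zero noise limits of graph-based semi-supervised learning algorithms*, Appl. Comput. Harmon. Anal. 49 (2020); arXiv:1805.09450.
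13. R. M. Gray and T. G. Stockham, *Dithered quantizers*, IEEE Trans. Inform. Theory 39 (1993).
14. R. Holley and D. Stroock, *Logarithmic Sobolev inequalities and stochastic Ising models*, J. Stat. Phys. 46 (1987).
15. J. Istas and G. Lang, *Quadratic variations and estimation of the local Hölder index of a Gaussian process*, Ann. Inst. H. Poincaré Probab. Statist. 33 (1997).
16. F. J. Narcowich, J. D. Ward and H. Wendland, *Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions*, Constr. Approx. 24 (2006).
17. N. S. Pillai, *Microergodicity implies orthogonality of Matérn fields on bounded domains in $\mathbb R^4$*, arXiv:2603.23959.
18. M. L. Stein, *Interpolation of Spatial Data*, Springer, 1999.
19. H. Zhang, *Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics*, J. Amer. Statist. Assoc. 99 (2004).

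## 6. Appendix

Constants $c,C>0$ may depend on $\Omega,\rho,\alpha$, on fixed values of the length scale and on fixed compact sets. They never depend on a scale index or on $n$.

### 6.1. Gaussian Estimates

For a bounded functional $\ell$ on $\mathcal H^\alpha$ we have $\operatorname{Var}_\tau\ell(u)=\sum_i(\lambda_i+\tau^2)^{-\alpha}\ell(\varphi_i)^2$. Hence $\operatorname{Var}_\tau u(x)\ge\tau^{-2\alpha}$ and, for fixed $q<q'$,

$$\operatorname{Var}_q\ell(u)\asymp\|\ell\|_{-\alpha}^2,\qquad \operatorname{Var}_q\ell(u)-\operatorname{Var}_{q'}\ell(u)\asymp\|\ell\|_{-\alpha-1}^2. \tag{1}$$

We use Kolmogorov's criterion in the following form. Suppose the Cameron–Martin unit ball of a centred Gaussian field $v$ is bounded by $B$ in $C^{r'}(\overline\Omega)$. Then $\mathbb E\|v\|_{C^r}\le CB$ for $r<r'$. Indeed, the variance of an increment of a derivative is the supremum of its square over that ball. With Sobolev embedding, this gives the regularity stated in section 2.1.

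**Lemma 6.1.** *Let $K\subset\Omega$ be compact, let $h\le1$, and let $z_l\in K$ be $h$-separated points. Put*

$$\ell(f)=\sum_l\big(c_lf(z_l)+hc_l'\,\partial_df(z_l)\big),\qquad N^2=\sum_l(c_l^2+c_l'^2),$$

*where all $c_l'$ vanish unless $\kappa>1$. Then*

$$\|\ell\|_{-\alpha}\ge ch^\kappa N,\qquad \|\ell\|_{-\alpha-1}\ge ch\|\ell\|_{-\alpha}.$$

*Proof.* Let $\vartheta$ be a smooth bump with small support, equal to one near the origin, and set

$$f(x)=\sum_l\Big(c_l+c_l'\frac{(x-z_l)_d}{h}\Big)\vartheta\Big(\frac{x-z_l}h\Big).$$

The summands have disjoint supports in $\Omega$, and $\ell(f)=N^2$. Differentiation gives $\|f\|_s\le Ch^{d/2-s}N$ for even integers $s$, and interpolation gives it for all $s\ge0$. Thus $\|\ell\|_{-s}\ge ch^{s-d/2}N$. The case $s=\alpha$ is the first claim.

For any $f\in\mathcal H^\alpha$, the rescaled Sobolev inequality summed over the points gives

$$|\ell(f)|\le CNh^{-d/2}(\|f\|_0+h^\alpha\|f\|_\alpha).$$

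Split $f=f_1+f_2$ into its spectral parts with $\lambda_i\le h^{-2}$ and $\lambda_i>h^{-2}$. Then $|\ell(f_1)|\le Ch^{-1}\|\ell\|_{-\alpha-1}\|f\|_\alpha$. By the case $s=\alpha+1$,

$$|\ell(f_2)|\le CNh^\kappa\|f\|_\alpha\le Ch^{-1}\|\ell\|_{-\alpha-1}\|f\|_\alpha .$$

Adding these bounds proves the second claim. ∎

### 6.2. The Coupling

*Proof of Proposition 3.4.* **Step 1: reduction to a shift.** Let $v,w$ be independent with law $N(0,\frac12\mathcal C_\tau)$. Define

$$\psi(\lambda)=\Big(2\Big(\frac{\lambda+\tau^2}{\lambda+\tau'^2}\Big)^\alpha-1\Big)^{1/2}-1,\qquad f=\psi(\mathcal L)w .$$

The hypothesis on $\tau'$ makes $\psi$ real, and $|\psi(\lambda)|\le C/(1+\lambda)$. We have $v+w\sim\nu_\tau$ and $u':=v+w+f\sim\nu_{\tau'}$.

**Step 2: decomposition into scales.** Let $\Lambda=(\mathcal L+\tau^2I)^{1/2}$. Choose a real even Schwartz function $\phi$, with Fourier transform supported in $[-1,1]$, such that $\int_0^\infty t^{2\alpha}\phi(t)^2\,dt/t=\frac12$. Set $K_t=t^\alpha\phi(t\Lambda)$. This operator is a superposition of the wave propagators $\cos(s\Lambda)$ with $|s|\le t$. By finite propagation speed, it enlarges supports by at most $t\sqrt{\max\rho}$.

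Put $I_0=(1,\infty)$ and $I_j=(2^{-j},2^{1-j}]$ for $j\ge1$. On $\mathcal K_j=L^2(I_j\times\Omega,\frac{dt}t\otimes\mu)$ define

$$T_jg=\int_{I_j}K_t\,g(t,\cdot)\,\frac{dt}t .$$

Then $\sum_jT_jT_j^*=\frac12\mathcal C_\tau$. We may therefore take $v=\sum_jv_j$ with $v_j=T_jW_j$, where the $W_j$ are independent white noises on $\mathcal K_j$. Also

$$f=\sum_jT_jg_j,\qquad g_j=2T_j^*\Lambda^{2\alpha}f,$$

and each $g_j$ depends only on $w$.

Fix $0<b<\min\{1,\kappa/3\}$. The spectral theorem gives $\|T_jg\|_{\alpha-2b}\le C2^{-2bj}\|g\|$, and $\mathcal H^{\alpha-2b}$ embeds in $C^{b'}$ for some $b'>b$. Hence

$$\|T_jg\|_{C^b}\le C2^{-2bj}\|g\|,\qquad \mathbb E\|v_j\|_{C^b}\le C2^{-2bj}. \tag{2}$$

Writing $\Lambda_i=(\lambda_i+\tau^2)^{1/2}$, we also have

$$\mathbb E\|g_j\|^2=2\sum_i\psi(\lambda_i)^2\int_{I_j}(t\Lambda_i)^{2\alpha}\phi(t\Lambda_i)^2\,\frac{dt}t\le C. \tag{3}$$

To see this, group the terms with $\Lambda_i\asymp2^m$. Because $d=4$, the sum of $\psi(\lambda_i)^2$ over each group is bounded. On that group the integral is at most $C2^{-|m-j|}$.

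Let $u'_j=w+f+\sum_{i<j}v_i$. Let $G_R$ be the event that, for all $j\ge0$,

$$\|u'_j\|_{C^b}\le R,\qquad\|u'-u'_j\|_\infty\le R2^{-bj},\qquad\|g_j\|\le R2^{bj/2}.$$

By (2) and (3) we can fix $R$ with $\mathbb P(G_R)\ge1-\eta/2$. By (2) there is $C_1$ such that, on $G_R$,

$$\sum_{j\ge i}\|T_j\|_{\mathcal K_j\to L^\infty}\|g_j\|\le C_1R\,2^{-3bi/2}\quad\text{for all }i. \tag{4}$$

**Step 3: localization of the shift.** For $j\ge1$ define

$$N_j=\{x\in\overline\Omega:|u'_j(x)|\le\delta\mathbf 1_{j\le J}+(1+2C_1)R2^{-bj}\}.$$

Let $U_j$ be the set of points within distance $3\sqrt{\max\rho}\,2^{-j}$ of $N_j$, and let $U_0=\Omega$. Set

$$\tilde g_j=\mathbf 1_{U_j}g_j,\qquad \tilde u=v+w+\sum_jT_j\tilde g_j .$$

By finite propagation, the continuous function $T_j(g_j-\tilde g_j)$ vanishes on $N_j$.

Work on $G_R$ and fix $x$. If $x$ lies in every $N_j$, then $\tilde u(x)=u'(x)$. Otherwise let $i\ge1$ be the first index with $x\notin N_i$. By (4) and the definition of $N_i$,

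$$|\tilde u(x)-u'(x)|\le C_1R2^{-3bi/2},\qquad |u'(x)|\ge\delta\mathbf 1_{i\le J}+2C_1R2^{-bi}.$$

The relative error is thus at most $\frac12 2^{-bi/2}$, and $|u'(x)|<\delta$ forces $i>J$. This proves (a) on $G_R$.

**Step 4: the cost of the shift.** Let $H=\sum_j\|\tilde g_j\|^2$. On $G_R$, every $x\in U_j$ with $j\ge1$ satisfies $|u'(x)|\le\delta\mathbf 1_{j\le J}+CR2^{-bj}$. Given $w$, the variable $u'(x)$ is Gaussian with variance at least $\frac12\tau^{-2\alpha}$. Conditioning on $w$ and using (3), we obtain

$$\mathbb E[\mathbf 1_{G_R}H]\le C+C\sum_{j\ge1}(\delta\mathbf 1_{j\le J}+R2^{-bj})\le C_R(1+\delta J).$$

Put $L=2C_R(1+\delta J)/\eta$ and $G=G_R\cap\{H\le L\}$. Then $\mathbb P(G)\ge1-\eta$.

The stopped shift $\hat g_j=\tilde g_j\mathbf 1\{\sum_{i\le j}\|\tilde g_i\|^2\le L\}$ is a function of $w,W_0,\dots,W_{j-1}$, and $\sum_j\|\hat g_j\|^2\le L$. The partial products of

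$$D=\prod_j\exp\big(-\langle\hat g_j,W_j\rangle-\tfrac12\|\hat g_j\|^2\big)$$

therefore form an $L^2$-bounded martingale, and $\mathbb ED^{-1}\le e^L$. Apply the Cameron–Martin formula successively in $j$. Under $D\,d\mathbb P$, the family $(w,(W_j+\hat g_j)_j)$ has the original law of $(w,(W_j)_j)$. In particular $\hat u=v+w+\sum_jT_j\hat g_j$ has law $\nu_\tau$ under this measure. Since $\hat u=\tilde u$ on $G$, the Cauchy–Schwarz inequality gives

$$\mathbb E[\mathbf 1_GF(\tilde u)]\le(\mathbb ED^{-1})^{1/2}\big(\mathbb E[DF(\hat u)]\big)^{1/2}\le e^{L/2}\Big(\int F\,d\nu_\tau\Big)^{1/2}.$$

This is (b). ∎

### 6.3. A Sequential Estimator

Let $d\ge4$ and fix a compact set $K\subset\Omega$. A *scheme* is a random sequence $(z_k,a_k)\in K\times\mathbb R$ in which the projections of the $z_k$ onto the first four coordinates are distinct dyadic points. The *generation* of $z_k$ is the least $j\ge0$ for which its projection lies in $2^{-j}\mathbb Z^4$.

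For $q>0$, define a conditional mean $m_k(q)$ and variance $s_k(q)^2$ under $\nu_q$ in one of two ways.

- **Value type:** they are those of $u(z_k)$, given $u(z_l)=a_l$ for $l<k$.
- **Slope type** (when $\kappa>1$): they are those of $\partial_du(z_k)$, given $u(z_l)=0$ for $l\le k$ and $\partial_du(z_l)=a_l$ for $l<k$.

The points are treated as deterministic in these Gaussian formulas. Thus $m_k(q)$ and $s_k(q)$ are measurable with respect to $\mathcal G_k=\sigma(z_1,a_1,\dots,z_{k-1},a_{k-1},z_k)$.

Let $\omega$ be a known function, bounded above and below by positive constants. We call the scheme *$\omega$-Gaussian* if the conditional density of $a_k$ given $\mathcal G_k$ is

$$f_k(a)\propto\omega(a)\exp\Big(-\frac{(a-m_k(\tau))^2}{2s_k(\tau)^2}\Big). \tag{5}$$

For example, suppose that $a_k=u(z_k)$ with $u\sim\nu_\tau$, and that each $z_k$ is a function of the earlier pairs. Then (5) holds in the value type with $\omega=1$.

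Fix $J$. Suppose that the points of generation at most $J$ come first, and let $\mathcal G$ be the $\sigma$-algebra generated by this first group of pairs. Suppose that generations $J+1,\dots,2J$ follow in order, with $\mathcal G$-measurable index sets $B_j$. With $\mathcal T_j=2^{-j^2}\mathbb Z\cap[1/j,j]$, define

$$Z_J(q)=\frac1J\sum_{j=J+1}^{2J}\frac{4^j}{|B_j|}\max_{q'\in\mathcal T_j}\sum_{k\in B_j}\frac1{\omega(a_k)}\Big(1-\frac{(a_k-m_k(q'))^2}{s_k(q)^2}\Big).$$

For $k\in B_j$ the points $z_1,\dots,z_k$ are $2^{-j}$-separated. A conditional variance is a minimum of variances of functionals covered by Lemma 6.1. That lemma and (1) therefore give, for fixed $q_1<q_2$,

$$1+c4^{-j}\le s_k(q_1)^2/s_k(q_2)^2\le C. \tag{6}$$

Write $m_k(q)=\sum_{l<k}\beta_{kl}(q)a_l$. For some $C_0=C_0(\alpha,d)$,

$$s_k(q)^{-1}+\sum_l\big(|\beta_{kl}(q)|+|\beta'_{kl}(q)|\big)\le C2^{C_0j},\qquad q\in[1/j,j]. \tag{7}$$

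Indeed, the covariance matrix involved has $O(2^{4j})$ rows. Its entries and their $q$-derivatives are $O(j^{2\alpha+1})$. By Lemma 6.1, its least eigenvalue is at least $cj^{-2\alpha}2^{-2\kappa j}$.

**Lemma 6.2.** *Consider an $\omega$-Gaussian scheme and fix $q\ne\tau$. There are $c,C>0$ such that, for all $J$ and $p\in(0,1]$, on the event $\{\min_j2^{-4j}|B_j|\ge p\}$,*

$$\mathbb P\Big(S(\tau-q)Z_J(q)<c,\ \sup_k|a_k|\le J\ \Big|\ \mathcal G\Big)\le\frac C{pJ}.$$

*Proof.* We may assume that $pJ\ge1$ and that $J$ is large. Put $\omega_k=\omega(a_k)$ and

$$\zeta_k=\frac{a_k-m_k(\tau)}{s_k(\tau)},\qquad r_k=\frac{s_k(\tau)}{s_k(q)},\qquad\epsilon_k=\frac{m_k(\tau)-m_k(q')}{s_k(q)} .$$

The inner sum in $Z_J(q)$ equals

$$\sum_{k\in B_j}\frac{1-r_k^2}{\omega_k}+\sum_{k\in B_j}r_k^2\frac{1-\zeta_k^2}{\omega_k}+X_j(q'),\qquad X_j(q')=-\sum_{k\in B_j}\frac{2r_k\epsilon_k\zeta_k+\epsilon_k^2}{\omega_k}.$$

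By (6), the first sum contributes to $Z_J(q)$ a term which has the sign of $\tau-q$ and is bounded away from zero.

Division by $\omega_k$ cancels the weight in (5). Hence $\zeta_k/\omega_k$ and $(1-\zeta_k^2)/\omega_k$ have conditional mean zero given $\mathcal G_k$. The conditional density of $\zeta_k$ is at most a constant times the standard normal density. So the first of these variables is uniformly sub-Gaussian, and the second has bounded variance. The second sum thus contributes a centred term of variance at most

$$CJ^{-2}\sum_j2^{4j}/|B_j|\le C/(pJ).$$

By sub-Gaussianity, for a small constant $\theta>0$,

$$\mathbb E\big[e^{-\theta(2r_k\epsilon_k\zeta_k+\epsilon_k^2)/\omega_k}\mid\mathcal G_k\big]\le e^{(C\theta^2-c\theta)\epsilon_k^2}\le1 .$$

Consequently $\mathbb P(\max_{q'}X_j(q')>j^3\mid\mathcal G)\le j2^{j^2}e^{-\theta j^3}$. For the point $q'\in\mathcal T_j$ nearest to $\tau$, (7) gives $|X_j(q')|\le2^{Cj-j^2}\le1$ when $\sup_k|a_k|\le J$. So, up to a probability $O(1/J)$, the maxima of the $X_j$ contribute at most $CJ^34^{-J}/p=o(1)$ in absolute value. Chebyshev's inequality completes the proof. ∎

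Define $\hat\tau_J$ by

$$e^{-\hat\tau_J}=\int_0^\infty\mathbf 1\{Z_J(q)<0\}\,e^{-q}\,dq. \tag{8}$$

Suppose the projections of an $\omega$-Gaussian scheme run through all dyadic points of a four-dimensional cube, in order of generation. Then Lemma 6.2 applies with a fixed $p$. The Borel–Cantelli lemma, Fubini's theorem and dominated convergence give

$$\lim_{i\to\infty}\hat\tau_{2^i}=\tau\quad\text{almost surely on }\{\sup_k|a_k|<\infty\}. \tag{9}$$

### 6.4. Quadratic Variations of the Decision Boundary

Let $\kappa>1$ and fix an integer $M\ge\kappa+2$. Write $\Delta_h^M$ for the $M$th forward difference with step $h$. With $h=2^{-j}$, put

$$V_j[g]=j^{-2}\sum_{i=0}^{j^2-1}\big(\Delta_h^Mg(ih)\big)^2,\qquad \sigma_j(z,\mathbf v)^2=\int V_j[t\mapsto u(z+t\mathbf v)]\,\nu_1(du).$$

Note that $\sigma_j$ does not involve $\tau$.

**Lemma 6.3.** *The following holds $\nu_\tau$-almost surely, simultaneously at all $z=(z',z_d)\in\Omega$ with $u(z)=0$ and $a:=\partial_du(z)\ne0$. Let $g$ be defined near $0$ by $g(0)=z_d$ and $u(z'+te_1,g(t))=0$, and let $\mathbf v=(e_1,g'(0))$. Then*

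$$|a|=\lim_{j\to\infty}\frac{\sigma_j(z,\mathbf v)}{V_j[g]^{1/2}},\qquad \kappa=-\lim_{j\to\infty}\frac{\log_2V_j[g]}{2j}.$$

*Proof.* First let $(z,\mathbf v)$ be deterministic, in a compact subset of $\Omega\times(\mathbb R^d\setminus\{0\})$. Let $\ell_i(f)$ be the $M$th difference of $t\mapsto f(z+t\mathbf v)$ at $ih$. Extend to $\mathbb R^d$, take Fourier transforms and integrate out the frequencies orthogonal to $\mathbf v$. This gives

$$\Big\|\sum_mc_m\ell_m\Big\|_{-\alpha}^2\le Ch^{2\kappa}\int_{\mathbb R}\frac{|e^{\mathrm it}-1|^{2M}}{|t|^{2\kappa+1}}\Big|\sum_mc_me^{\mathrm imt}\Big|^2dt\le Ch^{2\kappa}\sum_mc_m^2,$$

since the periodization of the weight is bounded. Likewise $\|\ell_i\|^2_{-\alpha-1}\le Ch^{2\kappa+2}$.

By (1) and Lemma 6.1, the covariance of $(\ell_i(u))_i$ has operator norm $O(h^{2\kappa})$, we have $\sigma_j\asymp h^\kappa$, and the mean of $V_j[u(z+\cdot\,\mathbf v)]$ is $\sigma_j^2(1+O(h^2))$. By Bernstein's inequality for Gaussian squares, a relative deviation $\eta\le1$ from the mean has probability at most $2e^{-c\eta^2j^2}$. Take a union bound over a net of mesh $h^{2\kappa+1}$, which has $2^{O(j)}$ points, and use the Lipschitz continuity of $u$ and of its covariance. Almost surely,

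$$V_j[u(z+\cdot\,\mathbf v)]/\sigma_j(z,\mathbf v)^2\to1\quad\text{locally uniformly in }(z,\mathbf v). \tag{10}$$

Now take $z,g,\mathbf v$ as in the statement. Choose a noninteger $r\in(1,\kappa)$ with $r_*:=r+\min\{1,r-1\}>\kappa$. Both $u$ and $g$ are $C^r$. Let $P$ and $\bar g$ be their Taylor polynomials of degree $\lfloor r\rfloor$ at $z$ and $0$, and put $x(t)=(z'+te_1,\bar g(t))$. The mean value theorem in the last coordinate gives

$$u(x(t))=a(\bar g(t)-g(t))+O(|t|^{r_*}).$$

Since $|x(t)-z-t\mathbf v|=O(t^2)$ and $|\nabla(u-P)(x)|=O(|x-z|^{r-1})$, we also have

$$(u-P)(x(t))=(u-P)(z+t\mathbf v)+O(|t|^{r+1}).$$

It follows that $ag(t)+u(z+t\mathbf v)$ is a polynomial plus $O(|t|^{r_*})$. Its differences appearing in $V_j$ are $O(h^M+(j^2h)^{r_*})=o(h^\kappa)$. Both limits now follow from (10). ∎

### 6.5. Sampling a Field on Its Zero Set

Let $d\ge5$ and $\kappa>1$. Let $\mathsf B=\mathsf B'\times I\subset\Omega'$ be a closed box with dyadic vertices, where $\mathsf B'\subset\mathbb R^{d-1}$ is a cube and $I=[t_-,t_+]$. For an integer $A\ge2$, let $\mathcal E=\mathcal E(\mathsf B,A)$ be the event that

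$$u<0\text{ on }\mathsf B'\times\{t_-\},\qquad u>0\text{ on }\mathsf B'\times\{t_+\},\qquad A^{-1}<\partial_du<A\text{ on }\mathsf B .$$

Enumerate, in order of generation, the dyadic interior points $z'_k$ of $\mathsf B'$ that differ from its centre only in the first four coordinates. On $\mathcal E$ there is exactly one zero $z_k=(z'_k,t_k)$ with $t_k\in I$. Put $a_k=\partial_du(z_k)$, and let $\omega(a)=\min\{A,\max\{a,A^{-1}\}\}$.

The locations $z_k$ depend on the same fine scales of $u$ that we wish to measure. The next proposition shows that this does not affect almost sure statements.

**Proposition 6.4.** *If $\nu_\tau(\mathcal E)>0$, the law of $(z_k,a_k)_{k\ge1}$ under $\nu_\tau(\cdot\mid\mathcal E)$ is absolutely continuous with respect to the law of an $\omega$-Gaussian scheme of slope type.*

*Proof.* **Step 1: a smooth cutoff.** Choose $1<r<\min\{2,\kappa\}$ and an even integer $p$ with $r-d/p>1$. The separable space $X=W^{r,p}(\Omega)$ carries $\nu_\tau$, and $\mathcal H^\alpha\subset X\subset C^1(\overline\Omega)$ continuously. The set $\mathcal E$ is open in $X$, and $\|\cdot\|_X^p$ is smooth. Summing small multiples of bump functions on countably many balls gives $\chi\in C^1(X;[0,1])$ with bounded derivative and $\{\chi>0\}=\mathcal E$. The probability measure

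$$\tilde\nu=\mathsf Z^{-1}\chi^2\nu_\tau,\qquad \mathsf Z=\int\chi^2d\nu_\tau,$$

is equivalent to $\nu_\tau(\cdot\mid\mathcal E)$, so it suffices to work with $\tilde\nu$.

**Step 2: a Kac–Rice disintegration.** Fix $k$. For deterministic $t\in I^k$ and $a\in\mathbb R^k$, write $z_l=(z_l',t_l)$. Let $\Gamma_{t,a}$ be $\nu_\tau$ conditioned on $u(z_l)=0$ and $\partial_du(z_l)=a_l$ for $l\le k$. Let $p_t(a)$ be the joint Gaussian density of these $2k$ variables at these values; they are nondegenerate by Lemma 6.1. We claim that

$$\chi^2\nu_\tau=\int_{I^k}\int_{\mathbb R^k}\Big(\prod_{l\le k}\omega(a_l)\Big)p_t(a)\,\chi^2\Gamma_{t,a}\,da\,dt. \tag{11}$$

Let $\delta_\eta$ be a nonnegative approximate identity supported in $[-\eta,\eta]$. For $u\in\mathcal E$, a change of variables shows that

$$\int_{I^k}\prod_{l\le k}\delta_\eta(u(z_l))\,\partial_du(z_l)\,dt$$

is at most one and tends to one as $\eta\to0$. Multiply by $\chi^2F$, with $F$ bounded and continuous on $X$. Take expectations and condition on $(u(z_l))_l$. Gaussian regression is continuous in $t$ and in the conditioning values, so we may let $\eta\to0$. Conditioning further on the slopes gives (11) with $a_l$ in place of $\omega(a_l)$. These two weights agree wherever $\chi^2\Gamma_{t,a}\neq0$, which proves the claim.

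Put $\pi_k(t,a)=\int\chi^2d\Gamma_{t,a}$. By (11), under $\tilde\nu$:

- the law of $u$ given $(z_l,a_l)_{l\le k}$ is $\chi^2\Gamma_{t,a}/\pi_k$;
- the density $\tilde f_k$ of $a_k$ given $\mathcal G_k$ is proportional to $\pi_kf_k$, with $f_k$ as in (5).

**Step 3: the entropy bound.** Apply Gram–Schmidt, in the Cameron–Martin space of $\nu_\tau$, to the representers of the functionals

$$u(z_1),\ \partial_du(z_1),\ u(z_2),\ \partial_du(z_2),\ \dots$$

Let $\mathbf e_k$ be the $2k$th vector obtained. It depends only on $z_1,\dots,z_k$. For each sequence of locations, the $\mathbf e_k$ are orthonormal.

Write $s_k=s_k(\tau)$. Increasing $a_k$ by $\theta s_k$ translates $\Gamma_{t,a}$ by $\theta\mathbf e_k$. Hence $s_k\partial_{a_k}\pi_k=2\int\chi\,D\chi[\mathbf e_k]\,d\Gamma_{t,a}$, and by Cauchy–Schwarz

$$s_k^2\,\frac{(\partial_{a_k}\pi_k)^2}{\pi_k}\le4\int_{\mathcal E}(D\chi[\mathbf e_k])^2\,d\Gamma_{t,a}.$$

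The Gaussian logarithmic Sobolev inequality, with the Holley–Stroock perturbation bound [14] and $\sup\omega/\inf\omega=A^2$, states that

$$\operatorname{Ent}_{f_k}(\pi)\le\frac{A^2s_k^2}2\int\frac{(\pi')^2}{\pi}\,f_k\,da .$$

Apply this to $\pi_k$ as a function of $a_k$, and divide by $\int\pi_kf_k\,da_k$. By Step 2,

$$\operatorname{KL}(\tilde f_k\,\|\,f_k)\le2A^2\,\mathbb E_{\tilde\nu}\big[\chi^{-2}(D\chi[\mathbf e_k])^2\mid\mathcal G_k\big].$$

Bessel's inequality, applied separately for each $u$, now yields

$$\sum_k\mathbb E_{\tilde\nu}\operatorname{KL}(\tilde f_k\,\|\,f_k)\le CA^2\mathsf Z^{-1}\sup_u\|D\chi(u)\|_{X^*}^2<\infty. \tag{12}$$

Construct a scheme by drawing $t_k\in I$ from its conditional law under $\tilde\nu$ given the earlier pairs, and then drawing $a_k$ from $f_k$. This scheme is $\omega$-Gaussian. By the chain rule, the relative entropy of the law under $\tilde\nu$ with respect to it is the left side of (12). Finite relative entropy implies absolute continuity. ∎

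### 6.6. Fixed Noise Level

*Proof of Theorem 3.1.* For $d\le3$ the measures $\nu_\tau$ are equivalent by Kakutani's theorem, because $\sum_i(1+\lambda_i)^{-2}<\infty$. This settles those dimensions in (i) and (iii).

**(i), $d=4$.** Let $F$ be a Borel function with values in $[0,1]$ which depends on $u$ only through $S(u)$, and suppose $\int F\,d\nu_\tau=0$. Apply Proposition 3.4 with $\delta=0$. On $G$ we have $S(\tilde u)=S(u')$, so $\int F\,d\nu_{\tau'}\le\eta$ for every $\eta>0$. Finitely many such steps reach any $\tau'>0$. This gives equivalence of the sign laws.

The conditional probability, given $u$, of any event in the level set data is such a function $F$. So is $\mathbf 1_{\mathcal N}(u)\,\mathbb P(\hat\tau=\tau'\mid u)$, for any estimator $\hat\tau$. The remaining assertions follow.

**(iii), $d\ge4$.** Let $\Psi$ be the standard normal distribution function. By the strong law of large numbers, the data determine the $\mu$-integral of $2\Psi(u/\gamma)-1$ over every dyadic cube in $\Omega'$. They therefore determine $u$ on $\Omega'$. Apply (9) to the values of $u$ at the dyadic points of a fixed four-dimensional cube.

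**(ii).** The strong law now shows that the data determine $S(u)$ almost everywhere on $\Omega'$. On $\mathcal E(\mathsf B,A)$ this determines the zero set in $\mathsf B$, and hence the $z_k$. By Lemma 6.3 it also determines the $a_k$, through a formula not involving $\tau$. Proposition 6.4 and (9) thus give a function $\hat\tau_{\mathsf B,A}$ of the data which equals $\tau$ almost surely on $\mathcal E(\mathsf B,A)$. This holds simultaneously for the countably many pairs $(\mathsf B,A)$, and for all permutations and reflections of the coordinates.

It remains to choose the box from the data. Bulinskaya's lemma [2, Chapter 1] states that a $C^1$ process on an interval, with uniformly bounded one-point densities, almost surely has no double zero. So almost surely $u$ is nonzero at all dyadic points, and has only simple zeros on all axis-parallel segments with dyadic endpoints. On such segments in $\Omega'$, the signs and zeros of $u$ can be read off from $S(u)$ known almost everywhere.

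On $\mathcal N$, join two dyadic points of opposite sign by a path of such segments in $\Omega'$. One of the segments has opposite signs at its ends. Take the first segment with this property in a fixed enumeration, and let $z=(z',z_d)$ be its first zero. Choose coordinates so that the segment points in direction $d$ and $\partial_du(z)>0$. Put $\bar t_i=4^{-i}\lfloor4^iz_d\rfloor$ and

$$\mathsf B_i=\big(z'+[-4^{-i},4^{-i}]^{d-1}\big)\times[\bar t_i-2^{-i},\bar t_i+2^{-i}].$$

Since $u$ is $C^1$, the event $\mathcal E(\mathsf B_i,i)$ occurs for all large $i$. Hence $\lim_i\hat\tau_{\mathsf B_i,i}=\tau$ almost surely on $\mathcal N$. ∎

*Proof of Corollary 3.2.* By martingale convergence, the posterior converges to the conditional law of $\tau$ given all the data. The data determine almost surely whether $\mathcal N$ occurs, so in the learnable cases this law is a Dirac mass at $\tau$ on $\mathcal N$. In the cases of equivalence, the data laws have positive, jointly measurable densities with respect to any one of them. Bayes' formula then gives a limit equivalent to $\Pi$. ∎

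### 6.7. Small Noise Limit

*Proof of Theorem 4.1(i).* By transitivity we may assume $\tau'\le2^{1/(2\alpha)}\tau$. Apply Proposition 3.4 with

$$\delta=4\gamma_n\sqrt{\log n},\qquad J=\lceil(4/b)\log_2n\rceil,$$

so that $\delta J$ is bounded. On $G$ the signs of $u'$ and $\tilde u$ agree. If $\gamma_n>0$, we also have

$$\sup_x|\Psi(\tilde u(x)/\gamma_n)-\Psi(u'(x)/\gamma_n)|\le Cn^{-2}\quad\text{on }G.$$

Indeed, where $|u'|\ge\delta$ both arguments have the same sign and modulus at least $2\sqrt{\log n}$. Elsewhere their ratio is within $n^{-2}$ of one, and $|t|\Psi'(t/2)$ is bounded.

So on $G$ the conditional laws of the augmented data, given $u'$ and given $\tilde u$, are within $C/n$ in total variation. For any events $A_n$,

$$\mathbb P_{\tau'}(A_n)\le\eta+C/n+e^{C_\eta(1+\delta J)}\,\mathbb P_\tau(A_n)^{1/2}.$$

Since $\eta$ is arbitrary, contiguity follows. The event $\mathcal N$ is determined by $S(u)$, so contiguity excludes consistency on $\mathcal N$. The argument also applies along subsequences, which gives the "only if" assertion. ∎

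*Proof of Theorem 4.1(ii).* Set

$$\delta=\min\Big\{\frac{\gamma_n\sqrt{\log n}}{12},\frac1{\sqrt{\log n}}\Big\},\qquad J=\lfloor c_1\log n\rfloor,$$

where $c_1>0$ is so small that $2^{(8C_0+8)J}\le n^{1/20}$. Then $\delta\to0$, $\delta J\to\infty$ and $2^{-J}=o(\delta)$.

Fix a closed cube $Q\subset\Omega'$ and an axis-parallel segment $\Sigma$ in its interior, both with dyadic vertices. We first work on the event $\mathcal N_\Sigma$ that $u$ has opposite signs at the ends of $\Sigma$.

**Step 1: an estimator using only small values of $u$.** Call $x_0\in\Sigma\cap2^{-J}\mathbb Z^4$ *eligible* if $|u(x_0)|\le\delta/2$. From each grid point $x_0$ of $\Sigma$, run the following exploration, with a fixed rule for the order of queries.

1. Query $u(x_0)$.
2. Whenever a queried point of $Q\cap2^{-J}\mathbb Z^4$ has $|u|\le\delta$, call it *active* and query its unqueried nearest neighbours in that grid.
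3. When this stops, for $j=J+1,\dots,2J$ query all points of generation $j$ in $Q$ within $\ell^\infty$ distance $2^{-J}$ of an active point.

Each location is a function of earlier answers. The exploration is therefore a value type scheme with $\omega=1$. Denote its statistic by $Z_J(q;x_0)$.

Almost surely on $\mathcal N_\Sigma$ there is a random $c_*>0$ such that, for all large $n$:

- at least $c_*\delta2^J$ points are eligible;
- every exploration from an eligible point queries only values with $|u|\le2\delta$;
- every such exploration has $|B_j|\ge c_*\delta2^{4j}$ for $J<j\le2J$.

The first two statements hold because $u$ is Lipschitz. For the third, note that eligible points approach the finitely many simple zeros on $\Sigma$. Near each such zero, $u$ and the three coordinates transverse to $\Sigma$ form a $C^1$ chart. In this chart $\{|u|\le\delta/2\}$ is connected and has volume of order $\delta$. The vertices of the grid cells meeting it are connected in the grid and satisfy $|u|\le\delta$. They all become active, which gives the third statement.

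Fix $q\ne\tau$ and $\eta\in(0,1)$. Call an eligible $x_0$ *bad* if its exploration has $\sup_k|a_k|\le J$ and $\min_j2^{-4j}|B_j|\ge\eta\delta$, but $S(\tau-q)Z_J(q;x_0)<c$, with $c$ from Lemma 6.2. Eligibility is $\mathcal G$-measurable and has probability $O(\delta)$. By that lemma, the expected number of bad points is at most $C2^J\delta/(\eta\delta J)$. By Markov's inequality, there are at least $\frac12\eta\delta2^J$ of them with probability at most $C/(\eta^2\delta J)\to0$.

Now let $n\to\infty$ and then $\eta\to0$. With probability tending to one conditionally on $\mathcal N_\Sigma$,

$$S(\tau-q)Z_J(q;x_0)\ge c\quad\text{for more than half of the eligible }x_0. \tag{13}$$

**Step 2: recovering the values from the labels.** Let $\bar y(x)$ be the average of the labels within distance $n^{-1/8}$ of $x$. For $x\in Q$, this ball contains at least $cn^{1/2}$ labeled points except with probability $e^{-c\sqrt n}$. Moreover $\gamma_n\ge(\log n)^{-3/2}$ for large $n$. Hoeffding's inequality and the Lipschitz continuity of $u$ show that, with probability tending to one,

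$$|\bar y(x)-(2\Psi(u(x)/\gamma_n)-1)|\le n^{-1/9}\quad\text{for all }x\in Q\cap2^{-2J}\mathbb Z^4 .$$

Let $\hat u(x)$ be $\gamma_n\Psi^{-1}((1+\bar y(x))/2)$, truncated to $[-4\delta,4\delta]$. For $|t|\le4\delta$ we have $\Psi'(t/\gamma_n)\ge cn^{-1/18}$. So $\hat u$ is within $Cn^{-1/18}$ of the same truncation of $u$ at all these points.

The probability that $|u|$ lies within $Cn^{-1/18}$ of $\delta$ or $\delta/2$ at some point of $Q\cap2^{-J}\mathbb Z^4$ is $O(2^{4J}n^{-1/18})=o(1)$. Hence, with probability tending to one, replacing $u$ by $\hat u$ changes neither the eligible points nor the points queried from them. By (7), it changes each of their statistics $Z_J(q;x_0)$ by at most $C2^{(8C_0+4)J}n^{-1/18}=o(1)$.

Define $\hat\tau_n$ by the integral (8), with the indicator that more than half of these statistics, computed from $\hat u$, are negative. By (13) and dominated convergence, $\hat\tau_n\to\tau$ in probability on $\mathcal N_\Sigma$.

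**Step 3: choosing the segment.** Enumerate the pairs $(Q,\Sigma)$, and use the first for which $\bar y$ has opposite signs at the ends of $\Sigma$. If there is none, set $\hat\tau_n=1$. Bisecting the segment found in section 6.6 shows that the events $\mathcal N_\Sigma$ cover $\mathcal N$ up to a null set. At each dyadic point of $\Omega'$, the sign of $\bar y$ converges in probability to that of $u$. So on $\mathcal N$, with probability tending to one, the selected pair is the first for which $\mathcal N_\Sigma$ occurs. The resulting estimator is therefore consistent on $\mathcal N$. ∎
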